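\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hbi}{\widehat\beta^{(i)}}
\newcommand{\bs}{\beta^\star}
\newcommand{\es}{\varepsilon^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Op}{O_\prec}

\title{Objective Perturbation Is Gaussian up to Constant Distance:\\ Optimal Rates in the Proportional Dimensionality Regime}
\author{Claude}
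\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately fixed-point equations predict the error of differentially private objective perturbation when the dimension $d$ is proportional to the sample size $n$. For isotropic features with independent entries, Dwork, Tankala and Zhang proved accuracy $n^{-\Omega(1)}$ for robust linear regression and $e^{-(\log n)^{\Omega(1)}}$ for logistic regression. We show that the answer is $\Theta(n^{-1/2})$ in both cases, with no logarithmic factor.

The upper bound follows from a stronger statement. The law of the entire output vector, whose norm has order $\sqrt d$, is within Wasserstein distance $O(1)$ of an explicit Gaussian. This holds for every convex, Lipschitz and smooth generalized linear loss, for arbitrary labels, and for anisotropic features with dependent coordinates whose quadratic forms concentrate. The constant is polynomial in the problem parameters. The proof uses the privacy noise to decouple each sample from the Hessian, and then applies Stein's method.
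\end{abstract}

\section{Introduction}

When $d$ and $n$ are comparable, a regression estimator has error of constant order, and the constant is given by a small system of nonlinear equations \cite{EK18,TAH18,SC19,SAH19}. Dwork, Tankala and Zhang \cite{DTZ24} brought this theory to differential privacy. Their main theorems concern \emph{objective perturbation} \cite{CMS11,KST12}, which draws $\xi\sim\cN(0,I_d)$ and releases
\begin{equation}\label{eq:alg}
\hb=\argmin_{\beta\in\R^d}\ \sum_{i=1}^n\ell(\ip{x_i}{\beta},y_i)+\frac\lambda2\|\beta\|^2+\nu\ip{\xi}{\beta}.
\end{equation}

As an example, take a logistic model with coefficients $\bs$ and features uniform on $\{\pm1/\sqrt d\}^d$. An analyst would like to use the equations of \cite{DTZ24} to choose $\lambda$ and $\nu$ at a given sample size. These equations are known to predict $\frac1d\|\hb-\bs\|^2$ up to $e^{-(\log n)^{\Omega(1)}}$, a guarantee weaker than every power of $n$. For the Huber loss the guarantee is $n^{-c}$, and the proof yields $c<1/42$. Both results assume that the equations have a solution and that the features are isotropic with independent entries. Norm clipping, the usual way to enforce the bound that privacy requires, generally destroys this independence.

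\subsection{Results Overview}

Our first contribution removes these assumptions and describes the whole law of $\hb$. Our second identifies the exact accuracy of the predictions of \cite{DTZ24}. The algorithm is unchanged, and so are its privacy guarantees.

\subsubsection{Utility for Generalized Linear Losses}

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}(a),(b)]\label{thm:inf}
Let $\ell$ be convex, Lipschitz and smooth, and let the samples be independent, with bounded features whose quadratic forms concentrate. There is a Gaussian vector $B\in\R^d$, defined by the unique solution of a fixed-point system, and a coupling under which
\[
\E\|\hb-B\|=O(1).
\]
Moreover, for every $1$-Lipschitz $F:\R^d\to\R$, each moment of $F(\hb)-\E F(B)$ is $O(1)$.
\end{theorem}

Since $\|\hb\|$ has order $\sqrt d$, the relative error is $O(n^{-1/2})$. The function $F$ need not be a coordinate average, and the labels need not follow any model. The covariance can be anisotropic, an extension anticipated in \cite{DTZ24}, and even singular. The theorem also covers the signal $\bs=(\sqrt d,0,\dots,0)$, which \cite{DTZ24} gives as an example outside its scope.

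\subsubsection{Utility for Robust Linear and Logistic Regression}

\begin{theorem}[Informal Version of Theorems~\ref{thm:iso} and~\ref{thm:main}(e)]
In the setting of \cite{DTZ24}, for the Huber loss and for the logistic loss, the scalar equations at $\delta=d/n$ have a unique solution. If $\mathcal E_n$ is the error it predicts, then
\[
\frac1d\|\hb-\bs\|^2=\mathcal E_n\pm O(n^{-1/2})\quad\text{in every }L^p.
\]
Every deterministic prediction is off by $\Omega(n^{-1/2})$ with probability at least $1/2$.
\end{theorem}

The same upper bound holds for all pseudo-Lipschitz averages of the coefficients, of the truncated Huber residuals, and, at nonvanishing signal strength, of the logistic predictions.

The results have two limits. First, they need $\nu>0$, as do the main theorems of \cite{DTZ24}. Second, \cite{DTZ24} also allows test functions to depend on the unreleased vector $\xi$. For these we obtain the rate $n^{-1/2}$ when the dependence on $\xi$ is polynomial, and $n^{-\Omega(1)}$ in general. The latter matches \cite{DTZ24} for the Huber loss and improves on it for the logistic loss.

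\subsection{Technical Overview}

The proofs in \cite{DTZ24} pass to a Gaussian design and then locate the optimizer through optimal values. Both steps lose accuracy, so we work directly with the optimality condition
\begin{equation}\label{eq:kkt}
\lambda\hb+\nu\xi+\sum_{i=1}^nu_ix_i=0,\qquad u_i=\ell'(\ip{x_i}{\hb},y_i).
\end{equation}
It shows that inserting sample $i$ has the same effect as shifting $\nu\xi$ by $u_ix_i$. Hence the change in $\hb$ is an exact integral of the leave-one-out inverse Hessian, applied to $x_i$, along a segment of shifts. A bounded shift changes the Gaussian measure only mildly. At every point of the segment we may therefore estimate moments as if the Hessian were independent of $x_i$. We never compare Hessians at two different points, so the jumps of the second derivative of the Huber loss cost nothing.

Next we pair \eqref{eq:kkt} with a vector field $\phi(\hb)$ and evaluate each of the $n$ terms to precision $O(1/n)$. The traces that arise are divergences in $\xi$, and we control them without differentiating again. The outcome is Stein's identity for a Gaussian, with error $O(1)$. Finally, a monotonicity argument shows that the parameters of this Gaussian are close to the exact fixed point.

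\subsection{Related Work}

The analysis of \cite{DTZ24} rests on the universality laws of \cite{HS23,Han24}. Later work on privacy in this regime treats private gradient descent for linear regression \cite{BLSM25} and the perturbed Lasso \cite{ST26}.

For dependent non-Gaussian features, the non-private form of our fixed-point system appears in \cite{YLTL26}, conditionally on a conjectured comparison principle. The closest rigorous result is by Zhang, Louart, Tiomoko and Liao \cite{ZLTL26}. They prove existence and uniqueness for such a system. Assuming a Poincar\'e inequality for the data and four bounded derivatives of the loss, they identify the normalized mean of the estimator and the law of a fresh prediction up to $o(1)$. With a Gaussian linear term in the objective, they approximate a fresh prediction by a Gaussian at rate $n^{-1/8}$. They allow more general penalties than we do. Louart \cite{Lou26} proves a quantitative central limit theorem for one linear functional of the estimator, for strongly convex $C^4$ losses. That result and Theorem~\ref{thm:inf} do not imply one another.

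Several ingredients of our proof are borrowed. The change of variables in Lemma~\ref{lem:shift} is the one behind the privacy of objective perturbation \cite{CMS11,KST12}. Using privacy to treat a sample as fresh is the idea of \cite{DFH15}. The proximal form of leave-one-out predictions comes from \cite{EK18,SC19}, and the comparison of a divergence with an inner product from \cite{BZ21}. Our resolvent expansion is that of \cite{SB95}. Lemma~\ref{lem:stab} is a quantitative argument in the spirit of the Hilbert-space approach of \cite{BK23}.

\section{Preliminaries}

Throughout, $K\ge2$ and $a\ge1$ are the parameters of Definition~\ref{def:reg}. The letters $C,c$ denote positive constants that depend only on $a$ and may change between occurrences. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\nabla$ for gradients and Jacobians. For a random vector or matrix $Y$, $\|Y\|_{L^p}$ is the $L^p$ norm of its Euclidean or Frobenius norm.

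\begin{definition}
For deterministic $b\geq0$, we write $Y\prec b$, or $Y=\Op(b)$, if $\|Y\|_{L^p}\le(Kp)^Cb$ for all $p\ge2$.
\end{definition}

All such bounds are uniform in any indices that appear. They can be added, multiplied and averaged, by the inequalities of Minkowski and H\"older. By Markov's inequality, $Y\prec b$ implies that $Y$ has norm at most $(K\log(1/\epsilon))^Cb$ with probability $1-\epsilon$, for all $\epsilon\le e^{-2}$.

\subsection{Concentration}

We use a standard moment form of the Efron--Stein inequality.

\begin{lemma}\label{lem:es}
Let $z_1,\dots,z_n$ and a standard Gaussian vector $w$ be independent. Let $T$ be a vector-valued function of them that is $C^1$ in $w$, and let $T_i$ be any function that does not depend on $z_i$. For $p\ge2$,
\[
\|T-\E T\|_{L^p}\le Cp\Big(\|\nabla_wT\|_{L^p}+\Big(\sum_i\|T-T_i\|_{L^p}^2\Big)^{1/2}\Big).
\]
\end{lemma}

The next lemma is a form of the known integrability of the Gaussian divergence; see \cite{UZ00}.

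\begin{lemma}\label{lem:div}
Let $\zeta\sim\cN(0,I_d)$ and let $f:\R^d\to\R^d$ be a $C^1$ map, possibly random but independent of $\zeta$. If $\|\nabla f\|_F\le K^Cb$ everywhere and $f(\zeta)\prec b$, then $\ip{\zeta}{f(\zeta)}-\tr\nabla f(\zeta)\prec b$.
\end{lemma}

\subsection{Stein's Method}

We need the usual solution of Stein's equation, with a Frobenius bound as in \cite{CM08}.

\begin{lemma}\label{lem:stein}
Let $F:\R^d\to\R$ be smooth and $1$-Lipschitz with bounded Hessian, and let $W\sim\cN(\mu,\Gamma)$ with $\Gamma$ invertible. There is a $C^1$ field $\phi$ with $\|\phi\|\le1$ and $\|\nabla\phi\|_F\le\|\Gamma^{-1/2}\|$ such that
\[
F(\beta)-\E F(W)=\ip{\beta-\mu}{\phi(\beta)}-\tr(\Gamma\nabla\phi(\beta)).
\]
\end{lemma}

The three lemmas are proved in Section~\ref{sec:add}.

\section{Utility of Objective Perturbation for Generalized Linear Losses}

\paragraph{Assumptions.} The samples $z_i=(x_i,y_i)$ are independent of each other and of $\xi$. They need not be identically distributed. Labels lie in any measurable space. Derivatives of $\ell(t,y)$ are taken in $t$.

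\begin{definition}[Regular Problem]\label{def:reg}
Problem \eqref{eq:alg} is \emph{$(K,a)$-regular} if $\lambda,\nu,d/n\in[1/K,K]$ and:
\begin{enumerate}[(i)]
\item Each $\ell(\cdot,y)$ is convex and differentiable, $|\ell'|\le K$, and $\ell'(\cdot,y)$ is $K$-Lipschitz.
\item $\|x_i\|\le K$ and $\E x_ix_i^\top=\Sigma/d$ for all $i$, where $\|\Sigma\|\le K$ and $\tr\Sigma\ge d/K$.
\item $\|x_i^\top Ax_i-\tr(A\Sigma)/d\|_{L^p}\le Kp^a\|A\|_F/d$ for all $i$, all $A\in\R^{d\times d}$ and all $p\ge2$.
\end{enumerate}
\end{definition}

If $\sqrt d\,x_i$ has independent centered subgaussian entries, as in \cite{DTZ24}, then (iii) with $a=1$ is the Hanson--Wright inequality \cite{RV13}. The condition is preserved by bounded linear maps. It is also preserved, with larger $K$ and $a$, by clipping $x\mapsto x\min(1,R/\|x\|)$ at a radius $R\in[1/K,K]$. Indeed, the squared clipping factor is a constant plus $\Op(d^{-1/2})$, and $x^\top Ax\prec\|A\|_F/\sqrt d$. Thus clipped anisotropic Gaussian features are covered.

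\paragraph{Fixed-Point System.} For $\gamma>0$, let $P_\gamma(t,y)$ be the proximal point, that is, the solution $P$ of $P+\gamma\ell'(P,y)=t$. It is nondecreasing and $1$-Lipschitz in $t$, and $K$-Lipschitz in $\gamma$. Put $\psi_\gamma(t,y)=\ell'(P_\gamma(t,y),y)$.

Let $(x,y)$ follow the average of the laws of the $z_i$. Let $h\sim\cN(0,1)$ and $g\sim\cN(0,I_d)$ be independent of everything else. A \emph{candidate} is a triple $(m,\omega,r)\in\R^d\times[0,K^2]^2$. It determines
\begin{gather*}
Q=(\lambda I+\omega\Sigma)^{-1},\qquad\gamma=\tfrac1d\tr(\Sigma Q),\qquad\sigma^2=\tfrac1d\tr\big(\Sigma Q^2(\nu^2I+r^2\Sigma)\big),\\
B=m+Q(r\Sigma^{1/2}g-\nu\xi),\qquad U=\psi_\gamma(\ip xm+\sigma h,y).
\end{gather*}
Note that $\gamma,\sigma\in[K^{-C},K^C]$. The system is
\begin{equation}\label{eq:fp}
\frac{\lambda m+n\E[Ux]}{\sqrt d}=0,\qquad\omega\sigma-\frac nd\E[hU]=0,\qquad r-\Big(\frac nd\E U^2\Big)^{1/2}=0.
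\end{equation}
The \emph{defect} of a candidate is the largest norm of the three left sides.

\begin{theorem}\label{thm:main}
Consider a $(K,a)$-regular problem.
\begin{enumerate}[(a)]
\item \textbf{(Solution)} Exactly one candidate solves \eqref{eq:fp}. Below, $m,\gamma,\sigma,B$ refer to it.
\item \textbf{(Coefficients)} For every $1$-Lipschitz $F:\R^d\to\R$ and every $p\ge2$,
\[
\|F(\hb)-\E F(B)\|_{L^p}\le(Kp)^C.
\]
In particular, the $1$-Wasserstein distance between the laws of $\hb$ and $B$ is at most $K^C$.
\item \textbf{(Predictions)} Suppose $\chi_i(\cdot,z)$ is $M_i(z)$-Lipschitz and $|\chi_i(0,z)|\le M_i(z)$, where $\|M_i(z_i)\|_{L^p}\le p^a\mu_i$ for all $p\ge2$. Then, with $\mu=(\mu_1,\dots,\mu_n)$,
\[
\sum_{i=1}^n\Big(\chi_i(\ip{x_i}{\hb},z_i)-\E\chi_i\big(P_\gamma(\ip{x_i}m+\sigma h,y_i),z_i\big)\Big)\prec\|\mu\|.
\]
\item \textbf{(Perturbation)} For every $1$-Lipschitz $F:\R^{2d}\to\R$, we have $F(\hb,\xi)-\E F(B,\xi)\prec d^{1/2-c}$.
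\item \textbf{(Optimality)} If $d\ge K^C$, then for all deterministic $\|\bs\|\le K\sqrt d$ and $\mathcal E\in\R$,
\[
\Pr\Big[\,\Big|\tfrac1d\|\hb-\bs\|^2-\mathcal E\Big|\ge K^{-C}n^{-1/2}\Big]\ge\tfrac12.
\]
\end{enumerate}
\end{theorem}

For example, (b) with $F(\beta)=\|\beta-\bs\|$ and $\|\bs\|\le K\sqrt d$ gives
\[
\tfrac1d\|\hb-\bs\|^2=\tfrac1d\|m-\bs\|^2+\tfrac1d\tr\big(Q^2(\nu^2I+r^2\Sigma)\big)+\Op(n^{-1/2}).
\]
The dependence on $K$ is polynomial, so the remainder still vanishes if $\lambda$ and $\nu$ tend to zero, or the Lipschitz constant grows, as a small power of $n$.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof Overview.} There are three steps.
\begin{enumerate}[(1)]
\item Decouple each sample from the optimizer, and deduce concentration.
\item Show that $\hb$ nearly satisfies Stein's identity for some Gaussian $B_0$.
\item Show that $B_0$ is close to $B$.
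\end{enumerate}

We may assume that $\ell(\cdot,y)$ and the test functions have been convolved with a narrow smooth mollifier. None of our bounds depends on its width. As the width tends to zero, $\ell'$ and $\psi_\gamma$ converge uniformly. Hence $\hb$ converges uniformly by strong convexity, and the solution of \eqref{eq:fp} converges by Lemma~\ref{lem:stab}, whose proof needs no extra smoothness.

Fix $\theta\in(0,\nu/2]$ and enlarge $K$ so that $\theta\ge1/K$. Split the noise as
\[
\nu\xi=\eta+\theta\zeta,\qquad\eta\sim\cN(0,(\nu^2-\theta^2)I_d),\quad\zeta\sim\cN(0,I_d)\quad\text{independent}.
\]
Part (d) uses a small $\theta$. For everything else, $\theta=\nu/2$.

Let $D_k=\ell''(\ip{x_k}{\hb},y_k)\in[0,K]$ and $G=(\lambda I+\sum_kD_kx_kx_k^\top)^{-1}$. Then $\|G\|\le K$, $\nabla_\zeta\hb=-\theta G$ and $\nabla_\eta\hb=-G$. Let $\hbi$ and $G^{(i)}$ be the optimizer and its inverse Hessian when sample $i$ is deleted. Since $\tr G^{-1}\le2K^4d$, Cauchy--Schwarz gives, for nonzero positive semidefinite $M$,
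\begin{equation}\label{eq:low}
\tr(MG)\ge\frac{(\tr M)^2}{\tr(MG^{-1})}\ge\frac{(\tr M)^2}{2K^4d\,\|M\|}.
\end{equation}

\subsubsection{Step 1: Decoupling}

Fix $i$. For a function $Y$ of $(\zeta,\eta,z_1,\dots,z_n)$, let $Y[t]$ be its value when $\zeta$ is replaced by $\zeta+tx_i/\theta$. Call $Y$ \emph{$i$-free} if it does not depend on $z_i$. By \eqref{eq:kkt},
\begin{equation}\label{eq:path}
\hb=\hbi[u_i],\qquad\frac{d}{dt}\hbi[t]=-G^{(i)}[t]\,x_i.
\end{equation}

\begin{lemma}\label{lem:shift}
The following hold, with the convention $0/0=0$.
\begin{enumerate}[(a)]
\item If $Y\prec b$, then $Y[t]\prec b$ for each constant $|t|\le K$, and $Y[u_i]\prec b$.
\item Let the matrix $A$ be $i$-free, or a function of $(\hb,\eta,(z_k)_{k\ne i})$. Then
\[
\frac{\|Ax_i\|}{\|A\|_F}\prec\frac1{\sqrt d},\qquad\text{and for square $A$,}\quad\frac{x_i^\top Ax_i-\tr(A\Sigma)/d}{\|A\|_F}\prec\frac1d.
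\]
\item If the vector $Y$ is $i$-free and $C^1$ in $\zeta$ with $\nabla_\zeta Y\prec b$, then $\sup_{|t|\le K}\|Y[t]-Y\|\prec b/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $\eta$ and the data. By \eqref{eq:kkt}, the map $\zeta\mapsto\zeta+u_ix_i/\theta$ is a bijection with inverse $\zeta\mapsto\zeta-sx_i/\theta$, where $s=\ell'(\ip{x_i}{\hbi},y_i)$ is regarded as a function of $\zeta$. The inverse has Jacobian determinant
\[
j=1+\ell''(\ip{x_i}{\hbi},y_i)\,x_i^\top G^{(i)}x_i\in[1,1+K^4].
\]
For a constant shift take $s=t$ and $j=1$. In both cases the shifted vector has density
\[
\Lambda=j\exp\Big(\frac{s\ip{x_i}{\zeta}}\theta-\frac{s^2\|x_i\|^2}{2\theta^2}\Big)\le(1+K^4)\,e^{K^2|\ip{x_i}{\zeta}|}
\]
relative to $\cN(0,I_d)$. Thus $\E\Lambda=1$ and $\E\Lambda^2\le2(1+K^4)^2e^{2K^6}\le e^{K^8}$. For $\epsilon=K^{-8}$, Jensen's inequality under the density $\Lambda$ gives $\E\Lambda^{1+\epsilon}\le(\E\Lambda^2)^\epsilon\le e$. By H\"older's inequality, the shifted variable has $L^p$ norm at most $e\|Y\|_{L^{p(1+K^8)}}$.

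(b) For $i$-free $A$, condition on $A$ and apply Definition~\ref{def:reg}(iii) to $A^\top A$ and to $A$. Here $\|A^\top A\|_F\le\|A\|_F^2$ and $\tr(A^\top A\Sigma)\le K\|A\|_F^2$. By \eqref{eq:path}, a function of $(\hb,\eta,(z_k)_{k\neq i})$ equals $A'[u_i]$ for an $i$-free $A'$. Now apply (a) to the two ratios.

(c) The supremum is at most $\theta^{-1}\int_{-K}^K\|((\nabla_\zeta Y)x_i)[t]\|\,dt$. Apply (b) and then (a).
\end{proof}

\begin{lemma}\label{lem:conc}
Let $f(\beta,\eta)$ be a deterministic vector-valued $C^1$ map. Suppose $\nabla f\prec b$ at $(\hb,\eta)$ and at every $(\hbi,\eta)$. Then
\[
f(\hb,\eta)-f(\hbi,\eta)\prec b/\sqrt d,\qquad f(\hb,\eta)-\E f(\hb,\eta)\prec b.
\]
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:shift}(c) with \eqref{eq:path}. The second follows from Lemma~\ref{lem:es}.
\end{proof}

The next lemma gives concentration of traces without any bound on their derivatives.

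\begin{lemma}\label{lem:trace}
Let $f:\R^d\to\R^d$ be deterministic, $C^1$ and $K^C$-Lipschitz. Then $\tr(\nabla f(\hb)G)$ and every $\tr(\nabla f(\hbi)G^{(i)})$ equal $\E\tr(\nabla f(\hb)G)+\Op(\sqrt d)$.
\end{lemma}

\begin{proof}
Subtract a constant so that $\E f(\hb)=0$. Since $\|\nabla f\|_F\le K^C\sqrt d$, Lemma~\ref{lem:conc} gives $f(\hb),f(\hbi)\prec\sqrt d$. Let $T=\ip{\zeta}{f(\hb)}$ and $T_i=\ip{\zeta}{f(\hbi)}$. By Lemma~\ref{lem:div}, the two traces are $-T/\theta+\Op(\sqrt d)$ and $-T_i/\theta+\Op(\sqrt d)$.

The gradients of $T$ and $T_i$ in $(\zeta,\eta)$ are $\Op(\sqrt d)$. Lemma~\ref{lem:shift}(b),(c) therefore gives
\[
T-T_i=(T_i[u_i]-T_i)-u_i\ip{x_i}{f(\hb)}/\theta\prec1.
\]
By Lemma~\ref{lem:es}, $T-\E T\prec\sqrt d$, and the claim follows.
\end{proof}

Define $\gamma_0=\frac1d\E\tr(\Sigma G)$, which is at least $K^{-C}$ by \eqref{eq:low}. Write $\psi=\psi_{\gamma_0}$. Taking $f(\beta)=\Sigma\beta$ gives
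\begin{equation}\label{eq:gam}
\tfrac1d\tr(\Sigma G)-\gamma_0\prec d^{-1/2},\qquad\tfrac1d\tr(\Sigma G^{(i)})-\gamma_0\prec d^{-1/2}.
\end{equation}
By Lemma~\ref{lem:shift}, $x_i^\top G^{(i)}[t]x_i-\gamma_0\prec d^{-1/2}$ for each $|t|\le K$. Integrate \eqref{eq:path} from $0$ to $u_i$, bounding the error by the integral of its absolute value over $[-K,K]$. This gives $\ip{x_i}{\hb}+\gamma_0u_i=\ip{x_i}{\hbi}+\Op(d^{-1/2})$. Since $P_{\gamma_0}$ is $1$-Lipschitz,
\begin{equation}\label{eq:prox}
\ip{x_i}{\hb}=P_{\gamma_0}(\ip{x_i}{\hbi},y_i)+\Op(d^{-1/2}),\qquad u_i=\psi(\ip{x_i}{\hbi},y_i)+\Op(d^{-1/2}).
\end{equation}

\subsubsection{Step 2: Stein's Identity}

For deterministic $\beta$, set
\[
V_i(\beta)=\E[\psi(\ip{x_i}\beta,y_i)x_i],\qquad S_i(\beta)=\E[\psi(\ip{x_i}\beta,y_i)^2],\qquad w(\beta)=\frac1d\sum_i\E\psi'(\ip{x_i}\beta,y_i),
\]
and $V=\sum_iV_i$. By Definition~\ref{def:reg}(ii), $\|V_i\|\le K^C/\sqrt d$, the map $V_i$ is $K^C/d$-Lipschitz, and $S_i$ is $K^C/\sqrt d$-Lipschitz. Consider the candidate
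\[
m_0=\E\hb,\qquad\omega_0=\E w(\hb),\qquad r_0^2=\frac1d\sum_i\E S_i(\hb),
\]
and let $Q_0,\sigma_0,B_0,U_0$ be the objects it determines. The symbol $\gamma_0$ keeps its meaning from Step 1. We first show that $V$ is nearly affine on the typical values of $\hb$.

\begin{lemma}\label{lem:drift}
Let $H(\beta)=V(\beta)-\E V(\hb)-\omega_0\Sigma(\beta-m_0)$. Then $H(\hb)\prec1$.
\end{lemma}

\begin{proof}
For any matrix $A$, Definition~\ref{def:reg}(iii) and $|\psi'|\le K$ give
\[
\big|\tr\big(A(\nabla V(\beta)-w(\beta)\Sigma)\big)\big|\le K\sum_i\E\big|x_i^\top Ax_i-\tr(A\Sigma)/d\big|\le K^C\|A\|_F.
\]
Hence $\|\nabla V(\beta)-w(\beta)\Sigma\|_F\le K^C$ for all $\beta$. With \eqref{eq:gam}, this gives
\[
\tr(\nabla V(\hb)G)=w(\hb)\gamma_0d+\Op(\sqrt d),
\]
and likewise for $\hbi$ and $G^{(i)}$. By Lemma~\ref{lem:trace} with $f=V$, both $w(\hb)$ and $w(\hbi)$ equal $\omega_0+\Op(d^{-1/2})$. So $\nabla H\prec1$ at $\hb$ and at each $\hbi$. Since $\E H(\hb)=0$, Lemma~\ref{lem:conc} finishes the proof.
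\end{proof}

Call a deterministic map $\phi(\beta,\eta)\in\R^d$ \emph{admissible} if it is $C^1$ in $\beta$, $\sup_\beta\|\phi(\beta,\eta)\|\prec1$, and $\|\nabla_\beta\phi\|_F\le K^C$ everywhere. Below, $\phi$ and $\nabla\phi=\nabla_\beta\phi$ are evaluated at $(\hb,\eta)$ unless stated otherwise. Let $N=\theta^2I+r_0^2\Sigma$.

\begin{lemma}\label{lem:id}
For admissible $\phi$,
\[
\E\ip{\lambda\hb+\eta+V(\hb)}{\phi}=\E\tr(N\,\nabla\phi\,G)+\Op(1).
\]
\end{lemma}

\begin{proof}
Define the $i$-free variables
\[
\phi_i=\phi(\hbi,\eta),\qquad J_i=\nabla\phi(\hbi,\eta)\,G^{(i)},\qquad\Psi_i=-\ip{\zeta}{\Sigma\phi_i}/\theta.
\]
The field $\zeta\mapsto\Sigma\phi_i$ has Jacobian $-\theta\Sigma J_i$, and $\|J_i\|_F\le K^C$. So $\tr(\Sigma J_i)=\Psi_i+\Op(1)$ by Lemma~\ref{lem:div}. By Lemma~\ref{lem:shift}(b), $x_i^\top J_ix_i-\Psi_i/d\prec1/d$. Also $\Psi_i\prec\sqrt d$ and $\nabla_\zeta\Psi_i\prec\sqrt d$, so Lemma~\ref{lem:shift}(c) gives
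\begin{equation}\label{eq:Psi}
\sup_{|t|\le K}|\Psi_i[t]-\Psi_i|\prec1.
\end{equation}
By Lemma~\ref{lem:shift}(a), it follows that $x_i^\top J_i[t]x_i=\Psi_i/d+\Op(1/d)$ for each $|t|\le K$. By \eqref{eq:path},
\[
u_i\ip{x_i}\phi=u_i\ip{x_i}{\phi_i}-u_i\int_0^{u_i}x_i^\top J_i[t]x_i\,dt=u_i\ip{x_i}{\phi_i}-\frac{u_i^2\Psi_i}d+\Op(1/d).
\]
Both $\ip{x_i}{\phi_i}$ and $\Psi_i/d$ are $\Op(d^{-1/2})$. By \eqref{eq:prox}, we may replace $u_i$ on the right by $\psi(\ip{x_i}{\hbi},y_i)$. Integrating over $z_i$ first, we get
\[
\E[u_i\ip{x_i}\phi]=\E\ip{V_i(\hbi)}{\phi_i}-\frac1d\E[S_i(\hbi)\Psi_i]+\Op(1/d).
\]

For the first term, $\|\hb-\hbi\|\le K^3$ by \eqref{eq:path}, and $\phi-\phi_i\prec d^{-1/2}$ by Lemma~\ref{lem:shift}(c). So it equals $\E\ip{V_i(\hb)}\phi+\Op(1/d)$. For the second, Lemma~\ref{lem:conc} gives $S_i(\hbi)=\E S_i(\hb)+\Op(d^{-1/2})$. By \eqref{eq:Psi} at $t=u_i$ and Gaussian integration by parts,
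\[
\E\Psi_i=-\E\ip\zeta{\Sigma\phi}/\theta+\Op(1)=\E\tr(\Sigma\,\nabla\phi\,G)+\Op(1).
\]
Summing over $i$,
\[
\sum_i\E[u_i\ip{x_i}\phi]=\E\ip{V(\hb)}\phi-r_0^2\,\E\tr(\Sigma\,\nabla\phi\,G)+\Op(1).
\]
Now pair \eqref{eq:kkt} with $\phi$ and use $\E\ip{\theta\zeta}\phi=-\theta^2\E\tr(\nabla\phi\,G)$.
\end{proof}

Taking $\phi$ to be a constant unit vector gives
\begin{equation}\label{eq:mean}
\lambda m_0+\E V(\hb)\prec1.
\end{equation}
In particular $m_0\prec\sqrt d$, and $\hb\prec\sqrt d$ by Lemma~\ref{lem:conc}. Combining \eqref{eq:mean} with Lemmas~\ref{lem:drift} and~\ref{lem:id},
\begin{equation}\label{eq:lin}
\E\ip{Q_0^{-1}(\hb-m_0)+\eta}\phi=\E\tr(N\,\nabla\phi\,G)+\Op(1).
\end{equation}
Next take $\phi=Q_0\Sigma\eta/\sqrt d$. Integration by parts in $\eta$ gives $\E\ip{\hb}{\Sigma\eta}=-(\nu^2-\theta^2)\gamma_0d$, so
\begin{equation}\label{eq:gamQ}
\gamma_0-\tfrac1d\tr(\Sigma Q_0)\prec d^{-1/2}.
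\end{equation}
It remains to replace $G$ by $Q_0$ in \eqref{eq:lin}, where the test matrix depends on $\hb$.

\begin{lemma}\label{lem:res}
If $A$ is a function of $(\hb,\eta)$ with $\|A\|_F\le K^C$, then $\tr(A(Q_0-G))\prec1$.
\end{lemma}

\begin{proof}
Let $G_k=(G^{-1}-D_kx_kx_k^\top)^{-1}$, which is a function of $\hb$ and $(z_l)_{l\ne k}$. Let $\widetilde D_k=D_k/(1+D_kx_k^\top G_kx_k)\in[0,K]$. By the Sherman--Morrison formula, $D_kGx_k=\widetilde D_kG_kx_k$ and $\|G_k-G\|_F\le K$. From $Q_0-G=G(G^{-1}-Q_0^{-1})Q_0$ we obtain
\[
\tr(A(Q_0-G))=\sum_k\widetilde D_k\,x_k^\top Q_0AG_kx_k-\omega_0\tr(AG\Sigma Q_0).
\]
By Lemma~\ref{lem:shift}(b), $x_k^\top Q_0AG_kx_k=\frac1d\tr(AG\Sigma Q_0)+\Op(1/d)$. With $\widehat\omega=\frac1d\sum_k\widetilde D_k$, this gives
\begin{equation}\label{eq:res}
\tr(A(Q_0-G))=(\widehat\omega-\omega_0)\tr(AG\Sigma Q_0)+\Op(1).
\end{equation}
For $A=\Sigma/\sqrt d$, the left side is $\Op(1)$ by \eqref{eq:gam} and \eqref{eq:gamQ}. The trace on the right is at least $K^{-C}\sqrt d$, by \eqref{eq:low} with $M=\Sigma Q_0\Sigma$. Hence $\widehat\omega-\omega_0\prec d^{-1/2}$. For general $A$, use \eqref{eq:res} and $|\tr(AG\Sigma Q_0)|\le K^C\sqrt d$.
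\end{proof}

\begin{lemma}\label{lem:gauss}
For every $1$-Lipschitz $F:\R^{2d}\to\R$, we have $F(\hb,\eta)-\E F(B_0,\eta)\prec1$.
\end{lemma}

\begin{proof}
Let $\Gamma=Q_0NQ_0$, whose eigenvalues are at least $K^{-C}$. Apply \eqref{eq:lin} to $Q_0\phi$ and use Lemma~\ref{lem:res}. For admissible $\phi$, this yields
\[
\E\big[\ip{\hb-m_0+Q_0\eta}\phi-\tr(\Gamma\nabla\phi)\big]\prec1.
\]
Given $\eta$, the law of $B_0$ is $\cN(m_0-Q_0\eta,\Gamma)$. Let $\phi(\cdot,\eta)$ be the field of Lemma~\ref{lem:stein} for this Gaussian and $F(\cdot,\eta)$. It is admissible, so $\E F(\hb,\eta)-\E F(B_0,\eta)\prec1$. Lemma~\ref{lem:conc} bounds the fluctuation of $F(\hb,\eta)$.
\end{proof}

\subsubsection{Step 3: Fixed-Point Analysis}

The next lemma uses neither $\|x_i\|\le K$ nor Definition~\ref{def:reg}(iii). It applies to any law of $(x,y)$ with $\E xx^\top=\Sigma/d$, and $n$ need not be an integer.

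\begin{lemma}\label{lem:stab}
Exactly one candidate $(m,\omega,r)$ solves \eqref{eq:fp}. If $(m',\omega',r')$ is a candidate with defect $\epsilon$, then
\[
d^{-1/2}\|B-B'\|_{L^2}+|\gamma-\gamma'|+|\sigma-\sigma'|\le K^C\epsilon.
\]
\end{lemma}

\begin{proof}
Given $(\omega,r)\in[0,K^2]^2$, the map $m\mapsto\lambda m+n\E[Ux]$ is the gradient of a $\lambda$-strongly convex function. Its unique zero depends continuously on $(\omega,r)$. At that zero, $\frac n{d\sigma}\E[hU]$ and $(\frac nd\E U^2)^{1/2}$ lie in $[0,K^2]$, the first by integration by parts. Brouwer's theorem gives a solution.

Let $b=B-m$ and $b'=B'-m'$. We have
\begin{equation}\label{eq:mom}
\E\ip b{\Sigma b}=d\sigma^2,\qquad\E\ip b{\Sigma^{1/2}g}=dr\gamma,\qquad\E\ip b{\Sigma\xi}=-d\nu\gamma,
\end{equation}
and likewise for $b'$. Pair the identity $(\lambda I+\omega\Sigma)b-(\lambda I+\omega'\Sigma)b'=(r-r')\Sigma^{1/2}g$ with $b-b'$. Since $\E\ip b{\Sigma b'}\le d\sigma\sigma'$,
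\begin{equation}\label{eq:I}
\frac\lambda d\E\|b-b'\|^2\le(r-r')(r\gamma-r'\gamma')-(\omega\sigma-\omega'\sigma')(\sigma-\sigma').
\end{equation}

Next, $U=\ell'(\ip xm+\sigma h-\gamma U,y)$, and $\ell'$ is nondecreasing and $K$-Lipschitz. Therefore
\[
\tfrac1K(U-U')^2\le(U-U')\big(\ip x{m-m'}+(\sigma-\sigma')h-(\gamma U-\gamma'U')\big).
\]
Put $\bar r=(\frac nd\E U'^2)^{1/2}$, so that $|\bar r-r'|\le\epsilon$ and $\frac nd\E[UU']\le r\bar r$. Applying $\frac nd\E$ and using \eqref{eq:fp},
\begin{multline}\label{eq:II}
\frac n{Kd}\E(U-U')^2+\frac\lambda d\|m-m'\|^2\le\epsilon\Big(\frac{\|m-m'\|}{\sqrt d}+|\sigma-\sigma'|\Big)\\
+(\omega\sigma-\omega'\sigma')(\sigma-\sigma')-(r-\bar r)(r\gamma-\bar r\gamma').
\end{multline}
Let $\Delta^2=\frac1d\E\|B-B'\|^2+\frac nd\E(U-U')^2$. Adding \eqref{eq:I} and \eqref{eq:II} gives
\[
\frac{\Delta^2}K\le\epsilon\Big(\frac{\|m-m'\|}{\sqrt d}+|\sigma-\sigma'|\Big)+(\bar r-r')\big((r\gamma-r'\gamma')+\gamma'(r-\bar r)\big).
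\]
Here $\|m-m'\|/\sqrt d$ and $|r-\bar r|$ are at most $\Delta$. By \eqref{eq:mom}, each of $|\sigma-\sigma'|$, $|r\gamma-r'\gamma'|$ and $|\gamma-\gamma'|$ is at most $K^C\Delta$. So $\Delta\le K^C\epsilon$, which proves the bound. If $\epsilon=0$, then $\Delta=0$, whence $m=m'$, $Q=Q'$ and $r=r'$. This proves uniqueness.
\end{proof}

For any candidate, $\ip{x_i}{B-m}$ is centered Gaussian given $z_i$. Its variance is $x_i^\top\mathrm{Cov}(B)x_i=\sigma^2+\Op(d^{-1/2})$ by Definition~\ref{def:reg}(iii). Since $\sigma\ge K^{-C}$, we can realize $h$, independent of $z_i$, so that
\begin{equation}\label{eq:proj}
\ip{x_i}B=\ip{x_i}m+\sigma h+\Op(d^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:defect}
The candidate $(m_0,\omega_0,r_0)$ has defect at most $K^C/\sqrt d$.
\end{lemma}

\begin{proof}
Let $\widetilde U=\psi(\ip x{B_0},y)$. By \eqref{eq:gamQ} and \eqref{eq:proj}, we may couple so that $\widetilde U-U_0\prec d^{-1/2}$. The function $\|H\|$ is $K^C$-Lipschitz. Lemmas~\ref{lem:drift} and~\ref{lem:gauss} give $\E\|H(B_0)\|\prec1$, and Gaussian concentration gives $H(B_0)\prec1$.

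For the first equation, $n\E[\widetilde Ux]=\E V(B_0)=\E V(\hb)+\Op(1)=-\lambda m_0+\Op(1)$ by \eqref{eq:mean}. Moreover, $n\|\E[(\widetilde U-U_0)x]\|\le n\sqrt{K/d}\,\|\widetilde U-U_0\|_{L^2}\prec1$.

For the second, \eqref{eq:proj} and the definition of $H$ give
\[
\sigma_0\frac nd\E[hU_0]=\frac1d\E\ip{V(B_0)}{B_0-m_0}+\Op(d^{-1/2})=\omega_0\sigma_0^2+\Op(d^{-1/2}).
\]

For the third, let $\mathcal R(\beta)=(\frac1d\sum_iS_i(\beta))^{1/2}$. It is $K^C/\sqrt d$-Lipschitz by the triangle inequality in $L^2$. By Lemma~\ref{lem:gauss} and Gaussian concentration, $\mathcal R(\hb)$ and $\mathcal R(B_0)$ both equal $\E\mathcal R(B_0)+\Op(d^{-1/2})$. Their $L^2$ norms are $r_0$ and $(\frac nd\E\widetilde U^2)^{1/2}$, and the latter is $(\frac nd\E U_0^2)^{1/2}+\Op(d^{-1/2})$.
\end{proof}

\subsubsection{Putting the Steps Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Parts (a), (b) and (d).} Part (a) is in Lemma~\ref{lem:stab}. Lemmas~\ref{lem:stab} and~\ref{lem:defect}, with \eqref{eq:gamQ}, give $\|B-B_0\|_{L^2}\le K^C$ and $\gamma-\gamma_0\prec d^{-1/2}$. By Lemma~\ref{lem:gauss},
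\begin{equation}\label{eq:joint}
F(\hb,\eta)-\E F(B,\eta)\prec1\qquad\text{for every $1$-Lipschitz $F$.}
\end{equation}
Taking $\theta=\nu/2$ proves (b), where the Wasserstein bound follows from Kantorovich duality.

For (d), take $\theta=\nu d^{-c}/2$, which replaces $K$ by $2Kd^c$ and does not change $B$. Apply \eqref{eq:joint} to $F(\beta,\eta/\nu)$. Since $\|\xi-\eta/\nu\|\le d^{-c}\|\zeta\|$, the total error in $L^p$ is at most $(2Kd^cp)^C+C\sqrt p\,d^{1/2-c}$. Choose $c=1/(2C+2)$.

\textbf{Part (c).} Write $\chi_k'=\partial_t\chi_k(\ip{x_k}{\hb},z_k)$, $s=\sum_k\chi_k'x_k$ and $s_k=s-\chi_k'x_k$. The vector $s_k$ is a function of $\hb$ and $(z_l)_{l\ne k}$. By Lemma~\ref{lem:shift}(b), the ratio $q_k=|\ip{x_k}{s_k}|/\|s_k\|\le K$ satisfies $q_k\prec d^{-1/2}$. Now
\[
\|s\|^2=\sum_k\chi_k'\ip{x_k}{s_k}+\sum_k\chi_k'^2\|x_k\|^2\le\|s\|\sum_kM_kq_k+2K^2\sum_kM_k^2,
\]
so $s\prec\|\mu\|$. The same bound holds with sample $i$ deleted, because deletion amounts to giving that sample a label with zero loss.

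Let $T=\sum_k\chi_k(\ip{x_k}{\hb},z_k)$ and $T_i=\sum_{k\ne i}\chi_k(\ip{x_k}{\hbi},z_k)$. We have just shown that their gradients in $(\zeta,\eta)$ are $\Op(\|\mu\|)$. Since $\hb\prec\sqrt d$, Lemma~\ref{lem:shift} gives $\ip{x_i}{\hb}\prec1$ and
\[
T-T_i=\chi_i(\ip{x_i}{\hb},z_i)+(T_i[u_i]-T_i)\prec\mu_i+\|\mu\|/\sqrt d.
\]
By Lemma~\ref{lem:es}, $T-\E T\prec\|\mu\|$.

To find $\E T$, let $\bar\chi_i(\beta)=\E\chi_i(P_\gamma(\ip{x_i}\beta,y_i),z_i)$, which is $K^C\mu_i/\sqrt d$-Lipschitz. Consecutive terms of the list
\[
\E\chi_i(\ip{x_i}{\hb},z_i),\quad\E\bar\chi_i(\hbi),\quad\E\bar\chi_i(\hb),\quad\E\bar\chi_i(B),\quad\E\chi_i(P_\gamma(\ip{x_i}m+\sigma h,y_i),z_i)
\]
differ by $\Op(\mu_i/\sqrt d)$. The reasons are, in order, \eqref{eq:prox}, the bound $\|\hb-\hbi\|\le K^3$, part (b), and \eqref{eq:proj}. Finally, $\sum_i\mu_i/\sqrt d\le K\|\mu\|$.

\textbf{Part (e).} Let $v=\hb-\bs$, so $v\prec\sqrt d$. We have $\E\|B-\bs\|^2\ge\nu^2\tr Q^2\ge K^{-C}d$, and $\|B-\bs\|$ has variance at most $K^C$. By (b), once $d$ exceeds a large power of $K$, we have $\|v\|^2\ge K^{-C}d$ with probability at least $7/8$. By Lemma~\ref{lem:shift}(b),
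\[
\frac{v^\top G^{-1}v}{\|v\|^2}\le\lambda+K\sum_i\frac{\ip{x_i}v^2}{\|v\|^2}\prec1.
\]
Since $v^\top Gv\ge\|v\|^4/(v^\top G^{-1}v)$, we get $v^\top Gv\ge K^{-C}d$ with probability at least $3/4$.

Let $\mathcal I=[\mathcal Ed-t,\mathcal Ed+t]$. Choose a smooth nondecreasing Lipschitz $\varphi$ with $\varphi'\ge1$ on $\mathcal I$ and $|\varphi|\le2t$. Integration by parts in $\zeta$ and Lemma~\ref{lem:div} give
\[
2\theta\,\E[\varphi'(\|v\|^2)\,v^\top Gv]=-\E\big[\varphi(\|v\|^2)(\ip\zeta v-\tr\nabla_\zeta v)\big]\le K^Ct\sqrt d.
\]
Thus $\Pr[\|v\|^2\in\mathcal I]\le1/4+K^Ct/\sqrt d$. Take $t=\sqrt d/(4K^C)$.
\end{proof}

\subsection{Additional Proofs}\label{sec:add}

\begin{proof}[Proof of Lemma~\ref{lem:es}]
Write $T-\E T=(T-\E_zT)+\E_z(T-\E_wT)$. Given $w$, the first term is a sum of Doob martingale differences $\Delta_i$, and $\|\Delta_i\|_{L^p}\le2\|T-T_i\|_{L^p}$. Burkholder's inequality in Hilbert space \cite{Bur88} bounds its $L^p$ norm by $(p-1)(\sum_i\|\Delta_i\|_{L^p}^2)^{1/2}$. The Maurey--Pisier inequality \cite{Pis86} states that $\|T-\E_wT\|_{L^p}\le\frac\pi2\|(\nabla_wT)w'\|_{L^p}$ for an independent copy $w'$ of $w$. This is at most $C\sqrt p\,\|\nabla_wT\|_{L^p}$.
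\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $\epsilon=\pm1/(2K^Cb)$, so that $\|\epsilon\nabla f\|_F\le1/2$. Then $\zeta\mapsto\zeta+\epsilon f(\zeta)$ is a diffeomorphism, and a change of variables gives
\[
\E\big[\exp(-\epsilon\ip\zeta f-\epsilon^2\|f\|^2/2)\det(I+\epsilon\nabla f)\big]=1.
\]
For $\|A\|_F\le1/2$ we have $\log\det(I+A)\ge\tr A-\sum_{k\ge2}2^{-k}/k\ge\tr A-1/4$. Using both signs of $\epsilon$, the variable
\[
\Xi=|\epsilon|\,|\ip\zeta f-\tr\nabla f|-\epsilon^2\|f\|^2/2
\]
satisfies $\E e^\Xi\le2e^{1/4}$. So $\max(\Xi,0)\prec1$, and $\epsilon^2\|f\|^2\prec1$ by assumption.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Let $W_s=\mu+s(\beta-\mu)+\sqrt{1-s^2}\,\Gamma^{1/2}g$ and $\phi(\beta)=\int_0^1\E\nabla F(W_s)\,ds$. Then $\|\phi\|\le1$ and $\nabla\phi=\int_0^1s\,\E\nabla^2F(W_s)\,ds$. Integration by parts gives
\[
\tfrac d{ds}\E F(W_s)=\ip{\beta-\mu}{\E\nabla F(W_s)}-s\tr(\Gamma\,\E\nabla^2F(W_s)),
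\]
which integrates to the identity. It also gives $\sqrt{1-s^2}\,\E\nabla^2F(W_s)\,\Gamma^{1/2}=\E[\nabla F(W_s)g^\top]$. The right side has Frobenius norm at most $1$ by Bessel's inequality, and $\int_0^1s(1-s^2)^{-1/2}ds=1$.
\end{proof}

\section{Utility of Objective Perturbation for Robust Linear and Logistic Regression}

We now specialize to the setting of \cite{DTZ24}. In this section the parameters, the test function and the exponent $p$ are fixed, and $O(\cdot)$ may depend on them.

\paragraph{Models.} In robust linear regression, $y_i=\ip{x_i}{\bs}+\es_i$ and $\ell$ is the Huber loss. That is, $\ell'(t,y)=[t-y]_L$, where $[\cdot]_L$ truncates to $[-L,L]$. In logistic regression, $y_i\sim\mathrm{Bernoulli}(\rho'(\ip{x_i}{\bs}))$ and $\ell(t,y)=\rho(t)-yt$, where $\rho(t)=\log(1+e^t)$.

\paragraph{Assumptions.} Let $d=\Theta(n)$ and $\|x_i\|\le R$. The entries $x_{ij}$ are independent and centered, with variance $1/d$ and subgaussian norm $O(n^{-1/2})$. The vectors $\bs$ and $\es$ are deterministic; random ones are handled by conditioning. Let $\bs_0$ and $\es_0$ be uniformly chosen coordinates of them, and assume that each of their moments is $O(1)$. Put $\delta=d/n$ and $\kappa^2=\|\bs\|^2/d$. Let $Z,h,\xi_0$ be independent standard Gaussians.

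\paragraph{Scalar Equations.} For the Huber loss, the equations of \cite{DTZ24} are
\begin{equation}\label{eq:hub}
\varsigma^2=\gamma^2\Big(\frac1\delta\E\Big[\frac{\varsigma Z+\es_0}{1+\gamma}\Big]_L^2+\lambda^2\kappa^2+\nu^2\Big),\qquad
\lambda\gamma=1-\frac{\gamma\Pr[|\varsigma Z+\es_0|<(1+\gamma)L]}{\delta(1+\gamma)}.
\end{equation}
The unknowns $(\varsigma,\gamma)$ are called $(\sigma,\tau)$ there. In this case we set $\alpha=1-\lambda\gamma$ and $\sigma^2=\varsigma^2-(1-\alpha)^2\kappa^2$. For the logistic loss, with $\Pi=P_\gamma(\alpha\kappa Z+\sigma h,0)$, the equations are
\begin{equation}\label{eq:log}
\begin{gathered}
\sigma^2=\gamma^2\Big(\frac2\delta\E[\rho'(-\kappa Z)\rho'(\Pi)^2]+\nu^2\Big),\qquad\alpha=-\frac2\delta\E[\rho''(\kappa Z)\Pi],\\
\lambda\gamma=1-\frac1\delta+\frac2\delta\E\Big[\frac{\rho'(-\kappa Z)}{1+\gamma\rho''(\Pi)}\Big].
\end{gathered}
\end{equation}
A function $f$ is \emph{pseudo-Lipschitz of order $k$} if $|f(u)-f(v)|\le O(1)(1+\|u\|+\|v\|)^{k-1}\|u-v\|$.

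\begin{theorem}\label{thm:iso}
Each of \eqref{eq:hub} and \eqref{eq:log} has a unique positive solution. For every pseudo-Lipschitz $f$ and every $p\ge2$, the following hold with errors measured in $L^p$.
\begin{enumerate}[(a)]
\item \textbf{(Coefficients)} In both models, if $f$ is constant or polynomial in its second argument,
\[
\frac1d\sum_jf(\bs_j,\xi_j,\hb_j)=\E f\Big(\bs_0,\,\xi_0,\,\alpha\bs_0+\sqrt{\sigma^2-\gamma^2\nu^2}\,Z-\gamma\nu\xi_0\Big)+O(n^{-1/2}).
\]
For general $f$ the error is $O(n^{-c})$, with an absolute constant $c>0$.
\item \textbf{(Huber Residuals)}
\[
\frac1n\sum_if\big(\es_i,[y_i-\ip{x_i}{\hb}]_L\big)=\E f\Big(\es_0,\Big[\frac{\varsigma Z+\es_0}{1+\gamma}\Big]_L\Big)+O(n^{-1/2}).
\]
\item \textbf{(Logistic Predictions)} If $\kappa=\Omega(1)$ and $y_0\mid Z\sim\mathrm{Bernoulli}(\rho'(\kappa Z))$,
\[
\frac1n\sum_if\big(\ip{x_i}{\bs},\rho'(\ip{x_i}{\hb})\big)=\E f\big(\kappa Z,\rho'(P_\gamma(\alpha\kappa Z+\sigma h,y_0))\big)+O(n^{-1/2}).
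\]
Without a lower bound on $\kappa$ the error is $O(n^{-1/4})$.\footnote{With $T=\alpha\kappa Z+\sigma h$, the limiting prediction equals $y_0+(T-P_\gamma(T,y_0))/\gamma$. This agrees with the saddle point constructed in \cite{DTZ24}; the theorem statement there omits the factor $1/\gamma$.}
\end{enumerate}
In particular, $\frac1d\|\hb-\bs\|^2=(1-\alpha)^2\kappa^2+\sigma^2+O(n^{-1/2})$.
\end{theorem}

\begin{proof}
Both problems are $(K,1)$-regular with $K=O(1)$.

\textbf{Step 1: the scalar equations.} Apply Lemma~\ref{lem:stab} in dimension one, with sample size $1/\delta$, feature $Z$, and a label drawn from the model at signal $\kappa Z$. Write $m=\alpha\kappa$; when $\kappa=0$, the solution has $m=0$. Let $q(t)=\E\psi_\gamma(\alpha t+\sigma h,y)$, where $y$ is drawn at signal $t$. After integration by parts, the system reads
\begin{equation}\label{eq:one}
\gamma=\frac1{\lambda+\omega},\quad\sigma^2=\gamma^2(\nu^2+r^2),\quad\delta\omega=\E\psi_\gamma',\quad\delta r^2=\E U^2,\quad\lambda\alpha+\frac1\delta\E q'(\kappa Z)=0,
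\end{equation}
where $\psi_\gamma'$ has the same arguments as $U$. When $\kappa=0$, the last equation defines $\alpha$.

For the Huber loss, $\psi_\gamma(t,y)=[(t-y)/(1+\gamma)]_L$ and $\E q'=(\alpha-1)\delta\omega$. So $\alpha=1-\lambda\gamma$, and \eqref{eq:one} becomes \eqref{eq:hub}.

For the logistic loss, the map $(Z,h,y)\mapsto(-Z,-h,1-y)$ preserves the law and changes the sign of $U$. Each expectation in \eqref{eq:one} is thus twice its part from $y=0$. There, $U=\rho'(\Pi)$ and $\gamma\psi_\gamma'=1-1/(1+\gamma\rho''(\Pi))$, which gives the first and third equations of \eqref{eq:log}. Also $\E q'=\alpha\delta\omega-2\E[\rho''(\kappa Z)\rho'(\Pi)]$, so
\[
\alpha=\frac{2\gamma}\delta\E[\rho''(\kappa Z)\rho'(\Pi)]>0.
\]
This is the second equation, because $\gamma\rho'(\Pi)=\alpha\kappa Z+\sigma h-\Pi$ and $\rho''$ is even.

These substitutions are reversible, so existence and uniqueness follow. In both models $\alpha=O(1)$ and $\gamma,\sigma=\Theta(1)$. Also $r=\Omega(1)$, since the formulas for $U$ show that $|U|=\Omega(1)$ with constant probability.

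\textbf{Step 2: the defect.} In dimension $d$, consider the candidate $(\alpha\bs,\omega,r)$. It has the same $\gamma$ and $\sigma$. Let $t_i=\ip{x_i}{\bs}$ and $U_i=\psi_\gamma(\alpha t_i+\sigma h,y_i)$. The conditional expectations of $U_i$, $hU_i$ and $U_i^2$ given $x_i$ are functions of $t_i$; call the first $q_i$. Because of the averaging over $\sigma h$, their first three derivatives are $O(1)$.

Replacing the $x_{ij}$ by Gaussians one at a time changes the mean of each of these functions by $O(d^{-3/2}\sum_j|\bs_j|^3)=O(n^{-1/2})$. The same holds for $q_i'$. Since $r=\Omega(1)$, the last two equations of \eqref{eq:fp} hold up to $O(n^{-1/2})$. A Taylor expansion in $x_{ij}$ gives
\[
\E[x_{ij}q_i(t_i)]=\frac{\bs_j}d\,\E q_i'(t_i)+O\big((\bs_j)^2d^{-3/2}\big).
\]
Sum over $i$, and use $\sum_j(\bs_j)^4=O(d)$ and $\frac1n\sum_iq_i=q$. This yields $\sum_i\E[U_ix_i]=\delta^{-1}\E q'(\kappa Z)\,\bs+O(1)$ in norm. By \eqref{eq:one}, the defect is $O(n^{-1/2})$.

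By Lemma~\ref{lem:stab}, the exact solution has mean within $O(1)$ of $\alpha\bs$ and scalar parameters within $O(n^{-1/2})$ of $(\gamma,\sigma)$. Its Gaussian is within $O(1)$ in $L^2$ of $B'=\alpha\bs+\gamma rg-\gamma\nu\xi$. Hence \eqref{eq:joint} and Theorem~\ref{thm:main}(b)--(d) hold for this candidate, with errors of the same order.

\textbf{Step 3: the test functions.} Let $f$ have order $k$. Put
\[
\bar f(\beta,v)=\frac1d\sum_jf(\bs_j,v_j,\beta_j),\qquad\mathcal M(v)=\Big(\frac1d\sum_jv_j^{2k}\Big)^{1/(2k)}.
\]
The function $\mathcal M$ is $d^{-1/(2k)}$-Lipschitz. By Theorem~\ref{thm:main}(b) and Gaussian concentration, its values at $\hb,B',\eta,\xi$ have bounded moments. They exceed a suitable constant $M$ with probability smaller than any power of $n$.

On $\{\mathcal M(\beta),\mathcal M(v)\le M\}$, the function $\bar f$ is bounded and $O(d^{-1/2})$-Lipschitz, by Cauchy--Schwarz. Extend it to a bounded function on $\R^{2d}$ with the same Lipschitz constant. At the random points under consideration, this changes it by $O(1/n)$ in $L^p$. Theorem~\ref{thm:main}(d) now proves (a) for general $f$. Likewise, \eqref{eq:joint} with $\theta=\nu/2$ gives
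\begin{equation}\label{eq:eta}
\bar f(\hb,\eta)=\E\bar f(B',\eta)+O(n^{-1/2}).
\end{equation}

Suppose $f(b,v,\beta)=\sum_lf_l(b,\beta)v^l$. The $f_l$ are pseudo-Lipschitz by Lagrange interpolation. Given $\xi$, $g$ and the data, $\eta_j\sim\cN(\frac34\nu\xi_j,\frac3{16}\nu^2)$. So there are polynomials $\pi_l$ for which $\pi_l(\eta_j)$ has conditional mean $\xi_j^l$. Apply \eqref{eq:eta} to $\sum_lf_l\pi_l$ and take conditional expectations. This finishes (a).

For (b), apply Theorem~\ref{thm:main}(c) to $\chi_i(t,z_i)=f(\es_i,[y_i-t]_L)$, with $\mu_i=O(1+|\es_i|^k)$. After averaging over $h$, the $i$th predicted value is a function of $t_i$ with third derivative $O(\mu_i)$. Replace $t_i$ by $\kappa Z$ as in Step 2.

For (c), take $\chi_i(t,z_i)=f(t_i,\rho'(t))$, with $a=k$ and $\mu_i=O(1)$. After averaging over $h$ and $y_i$, the $i$th predicted value is a pseudo-Lipschitz function of $t_i$. By \cite[Theorem 1.1]{Bob18}, a sum of independent centered variables $X_j$ with total variance one is within $O((\sum_j\E X_j^4)^{1/2})$ of $\cN(0,1)$ in $2$-Wasserstein distance. So we can couple $t_i$ and $Z$ with
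\[
\|t_i-\kappa Z\|_{L^2}=O\big(\min\{\kappa,\,n^{-1/2}/\kappa\}\big).
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\begin{remark}
The theorems of \cite{DTZ24} are phrased with limiting values of $\delta$ and $\kappa$ and limiting laws of $\bs_0$ and $\es_0$. Suppose that $d/n$ and each pseudo-Lipschitz average of $\bs$ and $\es$ approach their limits at a polynomial rate. Step 2 then shows that the limiting solution has defect $n^{-\Omega(1)}$. So every conclusion of Theorem~\ref{thm:iso} also holds at the limiting parameters, with error $n^{-\Omega(1)}$ for both losses.
\end{remark}

\begin{thebibliography}{BLSM25}\small
\bibitem[BK23]{BK23} P. C. Bellec and T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
\bibitem[BLSM25]{BLSM25} S. Bombari, J. Luo, I. Seroussi, and M. Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
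\bibitem[Bob18]{Bob18} S. G. Bobkov. Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem[Bur88]{Bur88} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
\bibitem[BZ21]{BZ21} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem[CM08]{CM08} S. Chatterjee and E. Meckes. Multivariate normal approximation using exchangeable pairs. \emph{ALEA} 4, 2008.
\bibitem[CMS11]{CMS11} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR} 12, 2011.
\bibitem[DFH+15]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
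\bibitem[DTZ24]{DTZ24} C. Dwork, P. Tankala, and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.
\bibitem[EK18]{EK18} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem[Han24]{Han24} Q. Han. Entrywise dynamics and universality of general first order methods. arXiv preprint, 2024.
\bibitem[HS23]{HS23} Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem[KST12]{KST12} D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}, 2012.
\bibitem[Lou26]{Lou26} C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.
\bibitem[Pis86]{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
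\bibitem[RV13]{RV13} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem[SAH19]{SAH19} F. Salehi, E. Abbasi, and B. Hassibi. The impact of regularization on high-dimensional logistic regression. \emph{NeurIPS}, 2019.
\bibitem[SB95]{SB95} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem[SC19]{SC19} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS} 116, 2019.
\bibitem[ST26]{ST26} A. Sakata and H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227.
\bibitem[TAH18]{TAH18} C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64, 2018.
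\bibitem[UZ00]{UZ00} A. S. \"Ust\"unel and M. Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem[YLTL26]{YLTL26} C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\bibitem[ZLTL26]{ZLTL26} T. Zhang, C. Louart, M. Tiomoko, and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{thebibliography}

\end{document}
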